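# A short proof of the community growth laws in Poisson factor models with completely random measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ayed and Caron (2019) determined the growth of the number of active communities, and of the number of communities of each degree, in a nonparametric Poisson factor model for networks. We give a short, self-contained proof of their result under the same hypotheses. The mean number of communities of degree at least $j$ is written as the expectation of the Lévy tail at a single random point. One passage to the limit in this formula covers every degree and every index of regular variation, with no Tauberian theorem and no splitting of integrals.

## 1. Introduction

Poisson factor models describe a network as a superposition of overlapping communities. The number of interactions from node $i$ to node $i'$ is

$$A_{ii'}=\sum_{k}Z_{ii'k},\qquad Z_{ii'k}\sim\operatorname{Poisson}(r_kv_{ik}v_{i'k}),\qquad 1\le i,i'\le n, \tag{1}$$

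where $r_k$ is the weight of community $k$ and $v_{ik}$ is the affiliation of node $i$ to it. Zhou (2015) drew the weights from a gamma process, and Ayed and Caron (2019) allowed a general Lévy measure $\rho$. The main theoretical result of the latter paper, its Propositions 3.1–3.3, concerns the communities that produce at least one interaction. According to the behavior of $\rho$ near zero, their number stays bounded, grows slowly or grows polynomially. In the last case their degrees follow a power law.

The original proof imports the asymptotics of the Laplace exponent of $\rho$ and of its derivatives, and then transfers them to the random argument $S_n^2$, where $S_n$ is the sum of $n$ affiliations. The transfer is done twice. It is longest for communities of degree exactly $j$, because the kernel $x^je^{-x}/j!$ is neither monotone nor concave.

In this note we work throughout with the number $N_{n,j}$ of communities of degree *at least* $j$, and we integrate out the weight first. This gives

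$$\mathbb E N_{n,j}=\mathbb E\,\overline\rho\big(T_j/S_n^2\big),$$

where $\overline\rho$ is the tail of $\rho$ and $T_j$ is an independent $\operatorname{Gamma}(j,1)$ variable. The only function left is the monotone one about which the hypothesis is made. The law of large numbers can be applied directly to its argument, and the counts of exact degree follow by subtraction.

Section 2 recalls the model and discusses earlier work. Section 3 states the results, and Section 4 compares the two proofs. Appendix A contains the complete argument.

## 2. Statistical model

### 2.1. General construction

The weights $(r_k)$ form a Poisson process on $(0,\infty)$ with mean measure $\rho$. Independently of them, the affiliations $v_{ik}$ are i.i.d. with law $F$ on $[0,\infty)$. Write $V_1,V_2,\dots$ for a generic i.i.d. sequence with law $F$, and put $S_n=V_1+\dots+V_n$. The standing assumptions are

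$$\int_0^\infty\min(1,r)\,\rho(dr)<\infty, \tag{A1}$$

$$\mathbb EV_1^2<\infty,\qquad m_f:=\mathbb EV_1>0. \tag{A2}$$

The condition $m_f>0$, which the original proof also uses, only excludes the empty network.

For each $n$, conditionally on all the weights and affiliations, the variables $Z^{(n)}_{ii'k}$ are independent with the laws in (1). We assume nothing else about their joint law for different values of $n$. This is the *unconstrained setting*. In the *constrained setting*, existing interactions are kept when new nodes arrive.

### 2.2. Related work

Propositions 3.1–3.3 below are due to Ayed and Caron (2019), apart from identity (2) and a slightly stronger conclusion for finite $\rho$. We follow the numbering of their arXiv version, whose proof is the only one we know for this model.

The closest classical problem is the infinite occupancy scheme of Karlin (1967), surveyed by Gnedin, Hansen and Pitman (2007) and carried over to feature models by Broderick, Jordan and Pitman (2012). Expressing mean counts through the tail function is standard there. For $j=1$ and deterministic $S_n$, identity (2) appears in the proof of Proposition 17 of Gnedin et al. The constant $\Gamma(j-\sigma)/(j-1)!$ for boxes with at least $j$ balls is also known; see Buraczewski, Iksanov and Kotelnikova (2023, Theorem 4.3).

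Our two lemmas use familiar ideas, and both are proved in full. Lemma A.1 is a variant of the product lemma of Breiman (1965), and its key inequality is the monotone case of Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6). Lemma A.2(a) is the standard concentration argument, which Ayed and Caron also use. Lemma A.2(b) is a version of Karlin's subsequence argument; see Gnedin et al. (2007, Section 4), where it is applied to cumulative counts as well. Our contribution is the observation that (2) handles the random affiliations and the Poisson sampling in the same step.

## 3. Asymptotic properties

### 3.1. General model

The degree of community $k$ is $d_k^{(n)}=\sum_{i,i'\le n}Z^{(n)}_{ii'k}$. For $j\ge1$, set

$$N_{n,j}=\#\{k:d_k^{(n)}\ge j\},\qquad K_n=N_{n,1},\qquad K_{n,j}=\#\{k:d_k^{(n)}=j\}.$$

Thus $K_n$ counts the active communities. Let $\overline\rho(x)=\rho((x,\infty))$, with $\overline\rho(\infty)=0$, and let $T_j$ be a $\operatorname{Gamma}(j,1)$ variable independent of $(V_i)$.

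**Proposition 3.1.** *The variables $K_n$, $K_{n,j}$ and $N_{n,j}$ are Poisson with finite means. These means are*

$$\mathbb EK_n=\int\mathbb E\big[1-e^{-rS_n^2}\big]\rho(dr),\qquad 
\mathbb EK_{n,j}=\int\mathbb E\Big[\frac{(rS_n^2)^j}{j!}e^{-rS_n^2}\Big]\rho(dr),$$

$$\mathbb EN_{n,j}=\sum_{h\ge j}\mathbb EK_{n,h}=\mathbb E\,\overline\rho\big(T_j/S_n^2\big). \tag{2}$$

From now on, suppose that

$$\overline\rho(x)\sim x^{-\sigma}\ell(1/x)\quad\text{as }x\to0, \tag{A3}$$

where $0\le\sigma<1$ and $\ell$ is slowly varying, that is, $\ell$ is positive and $\ell(wt)/\ell(t)\to1$ as $t\to\infty$ for each $w>0$. Put

$$g_n=m_f^{2\sigma}n^{2\sigma}\ell(n^2).$$

**Proposition 3.2.** *As $n\to\infty$, the following hold.*

1. *$\mathbb EK_n\sim\Gamma(1-\sigma)\,g_n$.*
2. *If $\sigma>0$, then $K_n\sim\mathbb EK_n$ almost surely. The same is true if $\sigma=0$, $\ell(t)\to\infty$ and $(K_n)$ is almost surely non-decreasing.*
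3. *If $\overline\rho(0)<\infty$, then $K_n\to K_\infty$ almost surely, and hence in distribution. Here $K_\infty$ is the total number of communities, a Poisson variable with mean $\overline\rho(0)$.*

**Proposition 3.3.** *If $\sigma>0$, then for every $j\ge1$, almost surely,*

$$K_{n,j}\sim\frac{\sigma\,\Gamma(j-\sigma)}{j!}\,g_n
\qquad\text{and}\qquad
\frac{K_{n,j}}{K_n}\to p_j:=\frac{\sigma\,\Gamma(j-\sigma)}{\Gamma(1-\sigma)\,j!}.$$

*The second limit also holds, with $p_j=0$, if $\sigma=0$, $\ell(t)\to\infty$ and each sequence $(N_{n,h})_{n\ge1}$ is almost surely non-decreasing.*

The monotonicity hypotheses are those of Ayed and Caron, and they hold in the constrained setting. In Proposition 3.2(3) they claim almost sure convergence only in that setting, whereas we obtain it in general.

For $\sigma>0$, Stirling's formula gives the power law $p_j\sim\sigma j^{-1-\sigma}/\Gamma(1-\sigma)$ as $j\to\infty$. The factor $1/\Gamma(1-\sigma)$ is missing from the corresponding display in their paper.

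### 3.2. Specific case of the generalized gamma process

Take $F=\operatorname{Gamma}(\alpha,1)$ and

$$\rho(dr)=\frac{\kappa}{\Gamma(1-\sigma_0)}\,r^{-1-\sigma_0}e^{-\tau r}\,dr,\qquad \sigma_0<1,\quad \kappa,\tau>0.$$

Then (A3) holds with $\sigma=\max(0,\sigma_0)$. In the constrained setting, Proposition 3.2 recovers the three regimes found by Ayed and Caron.

| Parameter | $\overline\rho(x)$ as $x\to0$ | Almost sure behavior |
|---|---|---|
| $\sigma_0<0$ | $\to-\kappa\tau^{\sigma_0}/\sigma_0$ | $K_n\to K_\infty$ |
| $\sigma_0=0$ | $\sim\kappa\log(1/x)$ | $K_n\sim2\kappa\log n$ |
| $\sigma_0>0$ | $\sim\kappa x^{-\sigma_0}/(\sigma_0\Gamma(1-\sigma_0))$ | $K_n\sim\kappa(\alpha n)^{2\sigma_0}/\sigma_0$ |

## 4. Discussion

Identity (2) and Lemma A.1 together replace three parts of the original proof:

- the quoted asymptotics of the Laplace exponent and its derivatives, which Gnedin et al. (2007, Propositions 17 and 19) derive from Karamata's integral and Tauberian theorems;
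- the upper and lower bounds for $\mathbb EK_n$;
- the separate bounds for $\mathbb EK_{n,j}$, which confine $S_n$ to a window, split the remaining integral at $r=n^{-2}$ and estimate the two pieces by different methods.

For $\sigma=0$, grouping the indices by the integer part of the mean also removes the need to interpolate the means and to compare consecutive ones.

The independence of the affiliations within a community is used only to obtain $S_n/n\to m_f$. By the ergodic theorem, the same proof therefore applies when the sequences $(v_{ik})_{i\ge1}$ are independent copies of any non-negative stationary ergodic sequence satisfying (A2).

## Appendix A. Proofs

Besides basic probability, we use only the thinning property of Poisson processes (Kingman, 1993, Chapter 5). If the points of a Poisson process with mean measure $\rho$ are kept independently, a point at $r$ with probability $p(r)$, then the number kept is Poisson with mean $\int p\,d\rho$.

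### A.1. Technical lemmas

**Lemma A.1.** *Let $U:[0,\infty)\to[0,\infty)$ be non-decreasing and eventually positive, with $U(tw)/U(t)\to w^\sigma$ as $t\to\infty$ for each $w>0$. Let $W_n\ge0$ converge almost surely to a random variable $W\in(0,\infty)$, and suppose that $\sup_n\mathbb EW_n^b<\infty$ for some $b>\sigma$. Then, for any sequence $t_n\to\infty$,*

$$\frac{\mathbb E\,U(t_nW_n)}{U(t_n)}\to\mathbb EW^\sigma .$$

*Proof.* Put $R_n=U(t_nW_n)/U(t_n)$. On a sample path where $W_n\to W$, monotonicity gives $x^\sigma\le\liminf R_n\le\limsup R_n\le y^\sigma$ whenever $0<x<W<y$. Hence $R_n\to W^\sigma$ almost surely.

Fix $a\in(\sigma,b)$, and choose $t_0$ such that $U(2t)\le2^aU(t)$ for $t\ge t_0$. Every $w\ge0$ satisfies $w\le2^i\le1+2w$ for some integer $i\ge0$, so

$$U(tw)\le U(2^it)\le(1+2w)^a\,U(t),\qquad t\ge t_0 .$$

Thus $R_n^{b/a}\le(1+2W_n)^b$ for large $n$. These $R_n$ are bounded in $L^{b/a}$ with $b/a>1$. They are therefore uniformly integrable, and $\mathbb ER_n\to\mathbb EW^\sigma$. ∎

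**Lemma A.2.** *Let $X_n$ be Poisson variables, with arbitrary dependence and with means $\mu_n\to\infty$. Then $X_n/\mu_n\to1$ almost surely if either (a) $\mu_n/\log n\to\infty$, or (b) $(X_n)$ is almost surely non-decreasing.*

*Proof.* For $|\theta|\le1$ we have $\mathbb Ee^{\theta(X_n-\mu_n)}=e^{\mu_n(e^\theta-1-\theta)}\le e^{\mu_n\theta^2}$. Markov's inequality with $\theta=\pm\varepsilon/2$ gives

$$\mathbb P(|X_n-\mu_n|>\varepsilon\mu_n)\le2e^{-\varepsilon^2\mu_n/4},\qquad 0<\varepsilon\le1 .$$

In case (a) the right side is summable, and the Borel–Cantelli lemma applies.

In case (b), group the indices $n$ into finite blocks according to the value of $\lfloor\mu_n\rfloor$. Summed over the first and last indices of the blocks, the right side is at most $4\sum_{m\ge0}e^{-\varepsilon^2m/4}<\infty$. So $X_n/\mu_n\to1$ almost surely along those indices. If $n^-$ and $n^+$ are the first and last indices in the block of $n$, then $n^\pm\to\infty$ with $n$, and

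$$X_{n^-}\le X_n\le X_{n^+},\qquad |\mu_{n^\pm}-\mu_n|<1 .$$

Hence the whole sequence converges. ∎

### A.2. Proofs of Section 3

**Proof of Proposition 3.1.** Let $\Pi$ be a unit-rate Poisson counting process independent of $(V_i)$, and realize $T_j$ as its $j$th arrival time. The rates in (1) for community $k$ add up to $r_k(\sum_{i\le n}v_{ik})^2$. Given the weights, the degrees are therefore independent, and $d_k^{(n)}$ has the law of $\Pi(r_kS_n^2)$.

By thinning, for any $J\subseteq\{1,2,\dots\}$, the number of communities with degree in $J$ is Poisson with mean

$$\int\mathbb P\big(\Pi(rS_n^2)\in J\big)\,\rho(dr)\le\int\min\big(1,r\,\mathbb ES_n^2\big)\,\rho(dr)<\infty .$$

This proves everything except the last equality in (2). For that equality, note that $\{\Pi(rS_n^2)\ge j\}=\{r>T_j/S_n^2\}$ up to a null set. Tonelli's theorem gives

$$\mathbb EN_{n,j}=\int\mathbb P\big(r>T_j/S_n^2\big)\,\rho(dr)=\mathbb E\,\overline\rho\big(T_j/S_n^2\big).\qquad ∎$$

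**Proof of Propositions 3.2 and 3.3.** Fix $j\ge1$ and set

$$U(t)=\overline\rho(1/t),\qquad W_n=\frac{(S_n/n)^2}{T_j},\qquad c_j=\mathbb ET_j^{-\sigma}=\frac{\Gamma(j-\sigma)}{(j-1)!}.$$

By the strong law of large numbers, $W_n\to m_f^2/T_j$ almost surely. For $\sigma<b<1$, independence and Jensen's inequality give

$$\mathbb EW_n^b\le(\mathbb EV_1^2)^b\,\frac{\Gamma(j-b)}{(j-1)!}<\infty .$$

Identity (2), Lemma A.1 and (A3) now yield

$$\mathbb EN_{n,j}=\mathbb E\,U(n^2W_n)\sim c_j\,m_f^{2\sigma}\,U(n^2)\sim c_j\,g_n. \tag{3}$$

If $\sigma>0$, then $U(2t)\ge2^{\sigma/2}U(t)$ for large $t$. So $U(n^2)$ grows at least as fast as a multiple of $n^\sigma$, and Lemma A.2(a) applies to $(N_{n,j})_n$. If $\sigma=0$, $\ell(t)\to\infty$ and $(N_{n,j})_n$ is non-decreasing, then Lemma A.2(b) applies. In both cases

$$N_{n,j}/g_n\to c_j\quad\text{almost surely.} \tag{4}$$

Taking $j=1$ in (3) and (4) proves parts 1 and 2 of Proposition 3.2. Under the hypotheses of Proposition 3.3, (4) holds for every $j$, so almost surely

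$$\frac{K_{n,j}}{g_n}=\frac{N_{n,j}-N_{n,j+1}}{g_n}\to c_j-c_{j+1}=\frac{\sigma\,\Gamma(j-\sigma)}{j!}.$$

Dividing by $K_n/g_n\to\Gamma(1-\sigma)$ completes the proof of Proposition 3.3.

Finally, suppose that $\overline\rho(0)<\infty$. The number $K_\infty$ of weights is then Poisson with mean $\overline\rho(0)$, and

$$\mathbb P\big(K_n\ne K_\infty\mid (r_k),(v_{ik})\big)\le\sum_{k\le K_\infty}\exp\Big(-r_k\Big(\sum_{i\le n}v_{ik}\Big)^2\Big).$$

Almost surely, $\sum_{i\le n}v_{ik}\sim nm_f$ for each of these finitely many $k$, so the right side is summable in $n$. The Borel–Cantelli lemma, applied conditionally, shows that almost surely $K_n=K_\infty$ for all large $n$. This is part 3 of Proposition 3.2. ∎
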